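# The single-spike model is least favorable: an S-inequality for sample covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare covariance matrices of Gaussian data without any model for their eigenvalues. When one eigenvalue carries all the variance, the first sample eigenvalue has a scaled $\chi^2_{n-1}$ law. We prove that this law is the extreme case for every dimension, sample size and covariance matrix. On the logarithmic scale, the square of any norm of the data matrix that depends only on the sample covariance matrix is less dispersed than $\chi^2_{n-1}$. Geometrically, round cylinders are extremal for Gaussian dilations of rotation-invariant convex sets of matrices. The case $n=2$ is the S-inequality of Latała and Oleszkiewicz, and our method also proves the conjectured complex S-inequality. For equal sample sizes, it follows that the classical $F$, Bartlett, Cochran and Hartley tests keep their exact size when variances are replaced by any such statistic. For individual eigenvalues we also treat unequal sample sizes.

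*Keywords:* Evolving sets, HDLSS, Largest eigenvalue, S-inequality, Two-sample test, Wishart matrix

*MSC:* primary 62H15, 60E15; secondary 62H25, 52A40

## 1. Introduction

This paper deals with the comparison of covariance matrices when the dimension $d$ is arbitrary and the sample sizes are fixed. For $i=1,2$, class $\pi_i$ supplies $n_i\ge2$ observations with an unknown mean and covariance matrix $\Sigma_i\ne O$. Let $S_i$ be the unbiased sample covariance matrix and put $\nu_i=n_i-1$. We write $\lambda_{k(i)}$ and $\hat\lambda_{k(i)}$ for the $k$th largest eigenvalues of $\Sigma_i$ and $S_i$, and drop $i$ when only one class is involved. Our standing assumption is:

**(A-i)** The observations are independent and Gaussian.

Then $\nu S=XX^T$, where the columns of the $d\times\nu$ matrix $X$ are i.i.d. $N_d(0,\Sigma)$. We summarize $S$ by a number $T(S)$ subject to the following condition:

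**(A-ii)** The map $X\mapsto T(XX^T)^{1/2}$ is a norm on the $d\times\nu$ matrices.

This holds for $\hat\lambda_1$, for $\hat\lambda_1+\dots+\hat\lambda_k$ and for $\{\mathrm{tr}(S^q)\}^{1/q}$ with $q\ge1/2$. It also holds for statistics that depend on the coordinates, such as the largest sample variance and the maximum of $h^TSh$ over $k$-sparse unit vectors $h$.

The testing problem is

$$H_0:\Sigma_1=\Sigma_2\quad\text{vs.}\quad H_1:\Sigma_1\ne\Sigma_2.\tag{1.1}$$

Li and Chen (2012) calibrated a Frobenius-norm statistic under

$$\lambda_1^2/\mathrm{tr}(\Sigma^2)\to0\quad\text{as }d\to\infty.\tag{1.2}$$

Ishii et al. (2016) kept the $n_i$ fixed and obtained an $F$ test from noise-reduced first eigenvalues under the single-spike condition

$$\lambda_1^2/\mathrm{tr}(\Sigma^2)\to1\quad\text{as }d\to\infty.\tag{1.3}$$

Ishii et al. (2019) covered the strongly spiked eigenvalue (SSE) model of Aoshima and Yata (2018), in which the ratio stays away from zero. They needed $n_i\to\infty$ and a gap between $\lambda_1$ and $\lambda_2$, and they advised identifying the model before choosing the test. Later procedures, such as those of Zhang et al. (2022), Lam et al. (2025) and Wang (2026), also rest on limits or approximations.

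We ask what remains of the single-spike calibration when no eigenvalue model holds and nothing tends to infinity. The answer is that it remains valid as a sharp bound. Let $\xi(u)$ be the $u$-quantile of $T(S)$ and let $G_\nu$ be the c.d.f. of $\chi^2_\nu$. We prove that

$$\frac{\xi(v)}{\xi(u)}\le\frac{G_\nu^{-1}(v)}{G_\nu^{-1}(u)}\qquad(0<u<v<1)\tag{1.4}$$

for all $d$, $\nu$, $\Sigma$ and $T$, with equality when $\Sigma$ has rank one.

Section 2 reviews what was known about (1.4). Section 3 states the comparison theorems, and Section 4 derives test procedures from them. Section 5 gives conclusions and limitations. All proofs are in the appendices.

## 2. Earlier results

### 2.1. The single-spike law

If $\Sigma$ has rank one, then $S=(Q/\nu)\Sigma$ with $Q\sim\chi^2_\nu$, so that

$$T(S)=T(\Sigma)\,Q/\nu.\tag{2.1}$$

Jung and Marron (2009) obtained this law as a limit for $\hat\lambda_1$ under a sufficiently strong spike. Ishii et al. (2016) obtained it for the noise-reduced estimator under (1.3).

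The idea that rank one should be the worst case goes back to Geisser and Greenhouse (1958), who used an $F$ approximation for a ratio of traces. Exact extremal results for weighted sums of $\chi^2$ variables were given by Székely and Bakirov (2003) and Hallman (2024). These works concern statistics that are linear in $S$. For nonlinear statistics, concentration inequalities such as those of Koltchinskii and Lounici (2017) bound the fluctuations but do not give exact quantiles.

### 2.2. Dilation inequalities

For $\nu=1$, (1.4) is the S-inequality, which Shepp conjectured in 1969 and Latała and Oleszkiewicz (1999) proved. Applying it to the vectorized data matrix gives (1.4) with $G_1$ in place of $G_\nu$. That bound does not improve as the sample grows.

The simplest analogue with more than one degree of freedom is the complex S-inequality. It asserts that cylinders over a disc are extremal among convex sets in $\mathbb C^d$ that are invariant under multiplication by $e^{\mathrm i\varphi}$. Tkocz (2011) stated this conjecture and proved it for sets of measure up to about $0.64$. Nayar and Tkocz (2013) proved it for sets invariant under separate rotations of the coordinates. Nayar and Tkocz (2014) treated monotone functions of independent gamma variables, which gives (1.4) for the trace.

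We know of no earlier proof of the complex conjecture, or of (1.4) for general $\nu$, even when $T(S)=\hat\lambda_1$.

## 3. Comparison theorems for every eigenvalue model

Let $\gamma$ denote the standard Gaussian measure on a Euclidean space. Matrices carry the Frobenius inner product, and $O(\nu)$ is the orthogonal group. Our main result is the following.

**Theorem 3.1.** *Let $K\subset\mathbb R^{d\times\nu}$ be closed and convex, with $KR=K$ for all $R\in O(\nu)$. If $\gamma(K)=G_\nu(s)$ with $0<s<\infty$, then*

$$\gamma(t^{1/2}K)\ge G_\nu(ts)\ \text{ for }t\ge1,\qquad \gamma(t^{1/2}K)\le G_\nu(ts)\ \text{ for }0<t\le1.\tag{3.1}$$

*Equality holds for the cylinders $\{X:\|X^Th\|^2\le s\}$, $\|h\|=1$.*

The theorem follows from two statements. Let $w(K)$ be the radius of the largest ball centered at the origin and contained in $K$.

**Proposition 3.1.** *Let $\Gamma$ be a group of orthogonal maps of $\mathbb R^D$ that contains $-I$. Let $\mathcal K$ be the class of nonempty, closed, convex, $\Gamma$-invariant sets. Suppose that*

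$$\gamma(K)\le G_\nu\{w(K)^2\}\tag{3.2}$$

*for all $K\in\mathcal K$ with $0<\gamma(K)<1$. Then (3.1) holds for all these $K$.*

**Lemma 3.1.** *Condition (3.2) holds for $O(\nu)$ acting on $\mathbb R^{d\times\nu}$ by right multiplication.*

**Remark 3.1.** The reduction of (3.1) to a derivative inequality is due to Kwapień and Sawa (1993), and the use of $w(K)$ to Latała and Oleszkiewicz (1999). The latter authors then symmetrize to a planar problem. We instead take a worst counterexample, smooth its indicator, and pass to a random level set. This operation is one step of the evolving-set process of Morris and Peres (2005); see Coulibaly-Pasquier and Miclo (2021) for a continuous version. It preserves convexity and every symmetry, and we show that on average it would produce a worse counterexample.

Proposition 3.1 also settles the conjecture described in Section 2.2.

**Corollary 3.1.** *Let $K\subset\mathbb C^d=\mathbb R^{2d}$ be closed and convex, with $e^{\mathrm i\varphi}K=K$ for all real $\varphi$ and $0<\gamma(K)<1$. Then (3.1) holds with $\nu=2$.*

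We now return to sample covariance matrices.

**Theorem 3.2.** *Assume (A-i) and (A-ii). Then (1.4) holds. Equivalently,*

$$T(S)=\psi(Q),\qquad Q\sim\chi^2_\nu,\tag{3.3}$$

*for a continuous, strictly increasing function $\psi$ such that $\psi(t)/t$ is nonincreasing.*

For $p\ne0$, write $\|Y\|_p=\{E(Y^p)\}^{1/p}$.

**Corollary 3.2.** *Assume (A-i) and (A-ii). For nonzero $p,q$ with $-\nu/2<p<q$,*

$$\frac{\|T(S)\|_q}{\|T(S)\|_p}\le\frac{\|\chi^2_\nu\|_q}{\|\chi^2_\nu\|_p},\qquad \mathrm{Var}\{\log T(S)\}\le\mathrm{Var}(\log\chi^2_\nu).$$

*Both bounds are attained, for every $T$, when $\Sigma$ has rank one.*

Theorem 3.2 involves a single sample size, and $\hat\lambda_k$ violates (A-ii) when $k\ge2$. For individual eigenvalues, a different maximum principle relaxes both restrictions. Put $\ell_{k(i)}=\nu_i\hat\lambda_{k(i)}$ and $m_i=\nu_i-k+1$.

**Theorem 3.3.** *Assume (A-i), and let $\Sigma_1$ and $\Sigma_2$ have the same eigenvalues and rank at least $k$. Suppose that either*

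*(a) $k=1$ and $c\ge\max\{1,\nu_1/\nu_2\}$, or*

*(b) $k<\nu_1\le\nu_2$ and $c\ge1$.*

*If $x>0$ and $P(\ell_{k(2)}\le x)=G_{m_2}(s)$, then $P(\ell_{k(1)}\le cx)\ge G_{m_1}(cs)$.*

In particular, for $k<\nu$ the eigenvalue $\hat\lambda_k$ satisfies (1.4) with $\nu-k+1$ degrees of freedom.

**Remark 3.2.** The condition $k<\nu$ cannot be dropped. For $\Sigma=I$ and $k=\nu=d\to\infty$, Edelman (1988) showed that $P(d\,\ell_k>x)\to\exp(-x/2-x^{1/2})$. The function $G_1^{-1}\{1-\exp(-x/2-x^{1/2})\}/x$ tends to $\pi/2$ at zero and to $1$ at infinity. The inequality would require it to be nondecreasing.

## 4. Test procedures with exact size

### 4.1. Equal sample sizes

Let $\nu_1=\nu_2=\nu$ and $F_T=T(S_1)/T(S_2)$. Write $F_{a,b}$ for an $F$ variable and $F_{a,b}(\alpha)$ for its upper $\alpha$ point. We test (1.1) by

$$\text{rejecting }H_0\iff\max\{F_T,1/F_T\}\ge F_{\nu,\nu}(\alpha/2).\tag{4.1}$$

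The symbol $\preceq$ denotes the positive semidefinite order.

**Theorem 4.1.** *Assume (A-i) and (A-ii), and let $\theta,c>0$.*

*(i) If $\Sigma_1\preceq\theta\Sigma_2$ and $c\ge\theta$, then $P(F_T\ge c)\le P(\theta F_{\nu,\nu}\ge c)$.*

*(ii) If $\Sigma_1\succeq\theta\Sigma_2$ and $c\le\theta$, then $P(F_T\ge c)\ge P(\theta F_{\nu,\nu}\ge c)$.*

*Equality holds when $\Sigma_1=\theta\Sigma_2$ has rank one. Hence, for every $d$, the maximum rejection probability of (4.1) under $H_0$ is exactly $\alpha$. If $T$ depends only on eigenvalues, the matrix inequalities may be replaced by the same inequalities between ordered eigenvalues.*

Thus the single spike is least favorable for the size. By (ii), it is also least favorable for the one-sided power against $\Sigma_1\succeq\theta\Sigma_2$, whenever the univariate power is at least $1/2$. The univariate sample size calculation therefore suffices in every dimension.

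Next, take $g$ classes with a common sample size, and let $p_i=T(S_i)/\sum_jT(S_j)$. The statistics of Bartlett, Cochran and Hartley are equivalent to $-\sum_i\log p_i$, $\max_ip_i$ and $\max_ip_i/\min_ip_i$. All three are Schur-convex.

**Corollary 4.1.** *Assume (A-i), (A-ii) and $\Sigma_1=\dots=\Sigma_g$. Every Schur-convex function of $(p_1,\dots,p_g)$ is stochastically largest when $\Sigma_1$ has rank one, where it has its univariate null distribution.*

**Remark 4.1.** Exact tests of (1.1) can also be obtained by conditioning on the pooled scatter matrix, as in the spherical tests of Läuter (1996). That approach uses the equality of the two matrices. Theorem 4.1 also covers order hypotheses, and equal spectra with different eigenvectors. It needs only one number from each class, and it bounds the power.

### 4.2. Unequal sample sizes and the remaining eigenvalues

**Theorem 4.2.** *Under the assumptions of Theorem 3.3,*

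$$P(\ell_{k(1)}\ge c\,\ell_{k(2)})\le P(\chi^2_{m_1}\ge c\,\chi^2_{m_2}),\tag{4.2}$$

*where the $\chi^2$ variables are independent. The right side is the supremum of the left side over all spectra. For $c<1$, the supremum over all $d$ and all spectra is $1$.*

For $k=1$ and $F_{\nu_1,\nu_2}(\alpha)\ge1$, the smallest critical value for $\hat\lambda_{1(1)}/\hat\lambda_{1(2)}$ that is valid under every eigenvalue model is therefore

$$\max\{F_{\nu_1,\nu_2}(\alpha),\ \nu_2/\nu_1\}.$$

The first term comes from a single spike and the second from pure noise.

Ishii et al. (2019) observed that a shared first eigenspace can hide differences in the remaining ones. The choice $k=2$ in (4.2) addresses this. As $\lambda_1\to\infty$, the law of $\ell_2$ tends to that of $\ell_1$ for the remaining spectrum with $\nu-1$ degrees of freedom (Lemma B.1). An arbitrarily large spike thus costs one degree of freedom.

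## 5. Conclusion

For Gaussian data, the $\chi^2$ and $F$ laws of the single-spike model are sharp finite-sample bounds under every eigenstructure. The procedures of Section 4 therefore need no preliminary choice between (1.2), (1.3) and the SSE model, and no eigenvalue gap.

The results have three limitations.

- The tests are conservative when the variance is spread over many components.
- For unequal sample sizes we have treated only individual eigenvalues.
- The noise-reduced eigenvalue subtracts a multiple of the trace and violates (A-ii). We do not know whether it obeys (1.4) in general.

## Appendix A. Proofs for convex statistics

*Proof of Proposition 3.1.* Define

$$V(K)=\int_K(D-\|x\|^2)\,d\gamma(x).$$

A change of variables gives

$$V(t^{1/2}K)=2t\,\frac{d}{dt}\gamma(t^{1/2}K).\tag{A.1}$$

Hence $V\ge0$ on $\mathcal K$. Define a continuous function $J$ on $[0,1]$ by $J\{G_\nu(s)\}=2sG_\nu'(s)$ and $J(0)=J(1)=0$. At $p=G_\nu(s)\in(0,1)$,

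$$J'(p)=\nu-s,\qquad J''(p)=-1/G_\nu'(s).\tag{A.2}$$

It suffices to prove that

$$H(K):=V(K)-J\{\gamma(K)\}\ge0\quad\text{for all }K\in\mathcal K.\tag{A.3}$$

Indeed, put $s(t)=G_\nu^{-1}\{\gamma(t^{1/2}K)\}$. Then (A.1) and (A.3) give $ts'(t)\ge s(t)$. So $s(t)/t$ is nondecreasing, which is (3.1).

*Step 1: $H$ attains its minimum.* Let $K_j\in\mathcal K$. The functions $\mathrm{dist}(\cdot,K_j)$ are convex, invariant and 1-Lipschitz, and they vanish at the origin. Along a subsequence they converge locally uniformly, and the zero set $K$ of the limit belongs to $\mathcal K$.

A point outside $K$ is eventually outside $K_j$. An interior point $x$ of $K$ is eventually inside $K_j$. Otherwise, separation would put a point of a fixed ball $B(x,\varepsilon)\subset K$ at distance at least $\varepsilon$ from $K_j$, for infinitely many $j$. Since $\partial K$ is a null set, $H(K_j)\to H(K)$ by dominated convergence.

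Let $K$ be a minimizer and suppose that $H(K)<0$. Since $V(K)\ge0$, we have $p:=\gamma(K)\in(0,1)$. Write $p=G_\nu(s)$ and $w=w(K)\in(0,\infty)$. Then $K=\{N\le1\}$ for a nonzero seminorm $N$ with Lipschitz constant $1/w$.

*Step 2: a random level set.* Let $Y$ be standard Gaussian, $0<\sigma\le1/2$ and $\rho=(1-\sigma^2)^{1/2}$. Put

$$u(x)=P(\rho x+\sigma Y\in K),\qquad K_a=\{x:u(x)\ge a\},\quad 0<a<1.$$

The function $u$ is continuous and invariant. It is log-concave, because marginals of log-concave functions are log-concave (Prékopa, 1973). So $K_a$ is empty or belongs to $\mathcal K$. In both cases $H(K_a)\ge H(K)$, as $H(\emptyset)=0$.

Let $Z$ be standard Gaussian and independent of $Y$, and put $Z'=\rho Z+\sigma Y$. Then $Z'$ is standard Gaussian and $E(D-\|Z\|^2\mid Z')=\rho^2(D-\|Z'\|^2)$. Since $\int_0^1 1_{K_a}\,da=u$, we obtain

$$\int_0^1\gamma(K_a)\,da=p,\qquad\int_0^1V(K_a)\,da=\rho^2V(K).\tag{A.4}$$

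Integrating $H(K_a)\ge H(K)$ over $a$ therefore gives

$$\sigma^2V(K)\le J(p)-\int_0^1J\{\gamma(K_a)\}\,da.\tag{A.5}$$

*Step 3: the measure of $K_a$ as $\sigma\to0$.* For almost every unit vector $e$, $N(e)>0$ and $N$ is differentiable at $e$. For such $e$, put

$$r=1/N(e),\qquad b=\|\nabla N(e)\|\in(0,1/w],\qquad r_a=\sup\{t\ge0:te\in K_a\},$$

with $r_a=0$ if $K_a$ is empty. Let $E_e$ denote the uniform average over $e$. By polar coordinates and (A.1),

$$p=E_e\,G_D(r^2),\qquad\gamma(K_a)=E_e\,G_D(r_a^2),\qquad V(K)=E_e\{2r^2G_D'(r^2)\}>0.$$

For fixed $t$ and $Y$,

$$N\{\rho(1+\sigma t)re+\sigma Y\}=1+\sigma\{t+\langle\nabla N(e),Y\rangle\}+o(\sigma).$$

Hence $u\{(1+\sigma t)re\}\to\Phi(-t/b)$, where $\Phi$ is the standard normal c.d.f. Being even and log-concave, $u$ is nonincreasing along rays. It follows that

$$(r_a/r-1)/\sigma\to-b\,\Phi^{-1}(a).\tag{A.6}$$

We next find a dominating bound. Let $q_a$ be the $a$-quantile of $\|Y\|$. By the Lipschitz property, $u(x)\ge a$ if $N(x)\le1-\sigma q_a/w$, and $u(x)<a$ if $\rho N(x)>1+\sigma q_{1-a}/w$. Thus

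$$|r_a/r-1|\le C\sigma(1+q_a+q_{1-a}),\tag{A.7}$$

where $C$ denotes constants free of $e$, $a$ and $\sigma$. Since $G_D$ and $tG_D'(t)$ are bounded, we also have $|G_D(r_a^2)-G_D(r^2)|\le C|r_a/r-1|$. Dominated convergence now gives

$$\frac{\gamma(K_a)-p}{\sigma}\to-B\,\Phi^{-1}(a),\qquad B:=E_e\{2br^2G_D'(r^2)\}\le\frac{V(K)}{w}.\tag{A.8}$$

By (A.7), the left side is dominated by a square-integrable function of $a$.

*Step 4: the contradiction.* We have $|J(y)-J(p)-J'(p)(y-p)|\le C(y-p)^2$ on $[0,1]$. Expand $J$ about $p$ in (A.5). The linear term integrates to zero by (A.4). Divide by $\sigma^2$ and let $\sigma\to0$. From (A.2), (A.8) and $\int_0^1\Phi^{-1}(a)^2\,da=1$, we get

$$V(K)\le\frac{B^2}{2G_\nu'(s)}\le\frac{V(K)^2}{2w^2G_\nu'(s)}\le\frac{V(K)^2}{J(p)}.$$

The last step uses $s\le w^2$, which is (3.2). Since $V(K)>0$, we conclude that $V(K)\ge J(p)$. This contradicts $H(K)<0$ and proves (A.3). □

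*Proof of Lemma 3.1.* Let $wX_0$, with $\|X_0\|=1$ and $w=w(K)$, be a boundary point of $K$ nearest to the origin. A supporting hyperplane at this point also supports the inscribed ball, so $\langle X,X_0\rangle\le w$ on $K$. By invariance,

$$K\subset\{M\le w\},\qquad M(X)=\max_{R\in O(\nu)}\langle X,X_0R\rangle.$$

It suffices to show that, under $\gamma$, $M^2$ is stochastically at least $\chi^2_\nu$. For $\nu=1$ it is exactly $\chi^2_1$, so let $\nu\ge2$.

The function $M$ is a nonzero seminorm, and hence positive almost everywhere. A convex function has a second-order Taylor expansion almost everywhere. Its distributional Laplacian is a nonnegative measure whose absolutely continuous part is the trace of the pointwise Hessian (Evans and Gariepy, 1992, Sections 6.3 and 6.4).

Fix a point $X$ with such an expansion and $M=M(X)>0$. Let $Y=X_0R$ attain the maximum. Then

$$\nabla M(X)=Y,\qquad\|\nabla M(X)\|=1,\qquad\langle X,\nabla M(X)\rangle=M.\tag{A.9}$$

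The matrix $B=Y^TX$ satisfies $\mathrm{tr}(R^TB)\le\mathrm{tr}(B)=M$ for all $R\in O(\nu)$. By the singular value decomposition, $B$ is symmetric and positive semidefinite.

Let $Z$ be a $d\times\nu$ matrix and put $A=Y^TZ$. For skew-symmetric $\Omega$ we have $M(X+tZ)\ge\langle X+tZ,Ye^{t\Omega}\rangle$. The two sides agree to first order at $t=0$, so

$$\tfrac12\nabla^2M(X)[Z,Z]\ge\langle A,\Omega\rangle+\tfrac12\mathrm{tr}(B\Omega^2).$$

Take $\Omega=(A-A^T)/M$ and average over standard Gaussian $Z$. The matrix $C=Y^TY$ has trace one, and $E(A_{ij}A_{kl})=C_{ik}\delta_{jl}$. Therefore

$$E\langle A,A-A^T\rangle=\nu-1,\qquad E\{(A-A^T)^2\}=-(\nu-2)C-I.$$

Since $\mathrm{tr}(BC)\le M$, we obtain

$$\Delta M\ge\frac{2(\nu-1)}{M}-\frac{(\nu-1)M}{M^2}=\frac{\nu-1}{M}.\tag{A.10}$$

By the facts quoted above, (A.10) also holds in the sense of distributions.

Let $\phi(t)=t^{\nu-1}e^{-t^2/2}$. Take a smooth $\eta\ge0$ with compact support in $(0,\infty)$, and put $h=\eta/\phi$. Integrate (A.10) against $h\{M(X)\}e^{-\|X\|^2/2}$, which is nonnegative, Lipschitz and rapidly decreasing. Integration by parts and (A.9) give

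$$E\{(\nu-1)h(M)/M\}\le E\{Mh(M)-h'(M)\},$$

that is, $E\{\eta'(M)/\phi(M)\}\le0$. So the measure $P(M\in dt)/\phi(t)$ has a nonnegative distributional derivative on $(0,\infty)$. Hence $M$ has a density whose ratio to the $\chi_\nu$ density is nondecreasing. This gives $P(M\le w)\le G_\nu(w^2)$. □

*Proofs of Theorem 3.1 and Corollary 3.1.* The theorem follows from Proposition 3.1 and Lemma 3.1. For the corollary, let $wz_0$, $\|z_0\|=1$, be a nearest boundary point. As above, $K\subset\{z:|z_0^*z|\le w\}$. This set has measure $G_2(w^2)$, so Proposition 3.1 applies. □

*Proof of Theorem 3.2.* The set $K=\{Z:T(\Sigma^{1/2}ZZ^T\Sigma^{1/2}/\nu)\le1\}$ is the unit ball of a nonzero invariant seminorm, and $P\{T(S)\le t\}=\gamma(t^{1/2}K)$. By polar coordinates, this c.d.f. is continuous and strictly increasing from $0$ to $1$. Put $s(t)=G_\nu^{-1}\{\gamma(t^{1/2}K)\}$. Theorem 3.1, applied to the dilates of $K$, shows that $s(t)/t$ is nondecreasing. This is (1.4). Take $Q=s\{T(S)\}$ and $\psi=s^{-1}$ to get (3.3). □

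*Proof of Corollary 3.2.* The map $y\mapsto\log\psi(e^y)$ is 1-Lipschitz, which gives the variance bound.

For the moments we use a single-crossing argument, in the manner of Szarek's argument in Latała and Oleszkiewicz (1999). They are finite because $\psi(t)/\psi(1)$ lies between $1$ and $t$. Rescale $T$ so that $E\{\psi(Q)^p\}=E(Q^p)$. Then $\psi(t_0)=t_0$ for some $t_0>0$, and $\psi(t)$ always lies between $t$ and $t_0$. The function $h(t)=t^q/q-t_0^{q-p}t^p/p$ decreases up to $t_0$ and increases afterwards, so $h\{\psi(t)\}\le h(t)$. Taking expectations gives $\|\psi(Q)\|_q\le\|Q\|_q$. The equality cases follow from (2.1). □

*Proof of Theorem 4.1.* Enlarging a Gaussian covariance matrix in the order $\preceq$ cannot increase the probability of a symmetric convex set (Anderson, 1955). So $T(S)$ is stochastically increasing in $\Sigma$, and we may assume that $\Sigma_1=\theta\Sigma_2$. By (3.3), $F_T=\theta\psi(Q_1)/\psi(Q_2)$ with independent $Q_i\sim\chi^2_\nu$.

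If $F_T\ge c\ge\theta$, then $Q_1\ge Q_2$, and so $\theta Q_1/Q_2\ge F_T\ge c$. If $F_T<c\le\theta$, then $Q_1<Q_2$, and so $\theta Q_1/Q_2\le F_T<c$. This proves (i) and (ii). Equality at rank one follows from (2.1). If $T$ depends only on eigenvalues, first diagonalize each $\Sigma_i$ separately. □

*Proof of Corollary 4.1.* Write $T(S_i)=\psi(Q_i)$ and relabel so that $Q_1\ge\dots\ge Q_g$. Then $\psi(Q_i)$ is nonincreasing in $i$, while $\psi(Q_i)/Q_i$ is nondecreasing. Hence, for every $j$,

$$\frac{\sum_{i\le j}\psi(Q_i)}{\sum_{i\le g}\psi(Q_i)}\le\frac{\sum_{i\le j}Q_i}{\sum_{i\le g}Q_i}.$$

So $(p_i)$ is majorized by $(Q_i/\sum_jQ_j)$, and the result follows. This majorization step is due to Marshall et al. (1967). □

## Appendix B. Proofs for individual eigenvalues

Let $k\le\nu$, let $z_1,\dots,z_d$ be i.i.d. $N_\nu(0,I)$, and write $\ell_k(\cdot)$ for the $k$th largest eigenvalue. For $\beta\in(0,\infty)^d$, define

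$$U(\beta)=U_{\nu,k}(\beta)=P\Big\{\ell_k\Big(\sum_jz_jz_j^T/\beta_j\Big)\le1\Big\}.$$

Then $P(\nu\hat\lambda_k\le x)=U(x/\lambda_1,\dots,x/\lambda_d)$. The function $U$ is smooth and symmetric. Put $\partial_j=\beta_j\,\partial/\partial\beta_j$.

**Lemma B.1.** *$U$ extends continuously to $[0,\infty]^d$. Suppose that $a$ coordinates are zero and $d'$ coordinates lie in $(0,\infty)$. Then $U=0$ if $a\ge k$, and $U=1$ if $a+d'<k$. Otherwise $U$ equals $U_{\nu-a,k-a}$ evaluated at those $d'$ coordinates.*

*Proof.* Terms with $\beta_j\to\infty$ vanish. If $a\ge k$, then $\ell_k\to\infty$ almost surely. If $a<k$, the terms with $\beta_j\to0$ sum to a matrix with a fixed $a$-dimensional range, and all its nonzero eigenvalues diverge. By the min–max principle, $\ell_k$ tends to the $(k-a)$th eigenvalue of the remaining sum compressed to the orthogonal complement of that range. The compressed vectors are standard Gaussian in dimension $\nu-a$. The limit equals $1$ with probability zero, so the probabilities converge. □

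The next identity is a form of the differential equation of Muirhead (1970). We derive it directly, because we need it for every $k$ and for singular Wishart matrices.

**Lemma B.2.** *Where the $\beta_j$ are distinct,*

$$LU=\frac{\nu-\beta_1}{2}\,\partial_1U,\qquad L=\partial_1^2+\frac12\sum_{j\ge2}\frac{\beta_1}{\beta_1-\beta_j}(\partial_1-\partial_j).\tag{B.1}$$

*Proof.* Let $Y$ have rows $y_j^T=z_j^T/\beta_j^{1/2}$, and put $W=YY^T$. Let $\mathcal D$ be the set where $I-W$ has at most $k-1$ negative eigenvalues. Write $[f]=E(f1_{\mathcal D})$, so that $U=[1]$. If the local flow of a polynomial vector field $(\dot y_j)$ preserves $\mathcal D$, then integration by parts gives

$$\Big[\mathrm{div}(\dot y)-\sum_j\beta_j\,y_j^T\dot y_j\Big]=0.$$

First take $\dot Y=P_1(I-W)Y$, where $P_1$ projects on the first coordinate. The derivative of $I-W$ is $-P_1W(I-W)-(I-W)WP_1$. So $I-W$ moves by congruence and its inertia is preserved. We obtain

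$$[\nu-(\nu+2)W_{11}-\beta_1W_{11}+\beta_1W_{11}^2]+\sum_{j\ge2}[\beta_1W_{1j}^2-W_{jj}]=0.\tag{B.2}$$

Next take $\dot y_1=W_{1j}y_j$ and $\dot y_j=-W_{1j}y_1$. This preserves $Y^TY$ and gives

$$[W_{jj}-W_{11}]=(\beta_1-\beta_j)[W_{1j}^2].\tag{B.3}$$

Differentiating the Gaussian density gives

$$2\partial_jU=[\nu-\beta_jW_{jj}],\qquad4\partial_1^2U=[(\nu-\beta_1W_{11})^2-2\beta_1W_{11}].$$

Multiply (B.2) by $\beta_1/4$. The first term becomes $\partial_1^2U+(\beta_1-\nu)\partial_1U/2$. By (B.3), the $j$th summand becomes $\beta_1(\partial_1-\partial_j)U/\{2(\beta_1-\beta_j)\}$. □

For a smooth symmetric function $H$, the $j$th summand of $LH$ extends continuously to $\beta_1=\beta_j$, with value $(\partial_1-\partial_j)^2H/4$. So (B.1) holds on all of $(0,\infty)^d$, and $LH\ge0$ at every interior minimum of $H$.

**Lemma B.3.** *Let $d\ge k$, $m=\nu-k+1$, $U(\beta)=G_m(s)$ and $p=\partial_1U/\{sG_m'(s)\}$. Then:*

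*(i) $0<p\le1$;*

*(ii) $\beta_1\ge sp$ if $m\ge2$;*

*(iii) $\beta_1-sp\ge m(1-p)$ if $k=1$.*

*Proof.* Write $G=G_m$. Let $A=\sum_{j\ge2}z_jz_j^T/\beta_j$ have eigenvalues $a_1\ge\dots\ge a_\nu$, and put $a_0=\infty$. Almost surely none equals $1$. By interlacing, the event defining $U$ fails if $a_k>1$ and holds if $a_{k-1}<1$.

The remaining case $a_{k-1}>1>a_k$ has positive probability. There the determinant formula for a rank-one update shows that the event is $z_1^T(I-A)^{-1}z_1\le\beta_1$. In the eigenbasis of $A$, this quadratic form has $m$ coefficients that are at least $1$ and $k-1$ negative coefficients. It therefore equals $Q/\omega-\eta$, where $0<\omega\le1$, $\eta\ge0$, and $Q\sim\chi^2_m$ is independent of $(A,\omega,\eta)$.

Put $\zeta=\omega(\beta_1+\eta)$ in this case, and $\zeta=0$ or $\infty$ in the first two cases, respectively. Then

$$U=E\,G(\zeta),\qquad\partial_1U=E\{\omega\beta_1G'(\zeta);\,0<\zeta<\infty\}>0.$$

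By (A.2), $tG'(t)$ is a concave function of $G(t)$. Since $\omega\beta_1\le\zeta$, Jensen's inequality gives $\partial_1U\le sG'(s)$, which is (i).

If $m\ge2$, then $G'$ is log-concave, so $G'(t)$ is a concave function of $G(t)$. Since $\omega\le1$, Jensen's inequality gives $\partial_1U\le\beta_1G'(s)$, which is (ii).

Let $k=1$. Then $\eta=0$ and $\zeta\le\beta_1$, so $s\le\beta_1$. If $\beta_1\ge m$, then (iii) follows from (i). Suppose that $\beta_1<m$, and put

$$\kappa(t)=\frac{G(t)}{tG'(t)}=\int_0^1v^{m/2-1}e^{t(1-v)/2}\,dv.$$

This function is increasing. From $2tG'(t)=\int_0^t(m-y)G'(y)\,dy$ we get

$$(m-t)\kappa(t)=2-t\int_0^1(1-v)v^{m/2-1}e^{t(1-v)/2}\,dv,$$

which is decreasing. Now $\partial_1U=E\{G(\zeta)/\kappa(\zeta)\}\ge U/\kappa(\beta_1)$. Hence

$$p\ge\frac{\kappa(s)}{\kappa(\beta_1)}\ge\frac{m-\beta_1}{m-s},$$

which is (iii). □

*Proof of Theorem 3.3.* Fix $c'>c$, and put

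$$U_i=U_{\nu_i,k},\qquad\Psi(y)=G_{m_1}\{cG_{m_2}^{-1}(y)\},\qquad H(\beta)=U_1(c'\beta)-\Psi\{U_2(\beta)\}.$$

It suffices to show that $H\ge0$ on $[0,\infty]^d$, and then to let $c'\downarrow c$.

Suppose not. By Lemma B.1, $H$ attains a negative minimum in the relative interior of some face of the cube. On the faces where $U_i$ is identically $0$ or $1$, we have $H=0$. On every other face, $H$ has the same form with $(\nu_1,\nu_2,k)$ reduced by a common amount. This leaves $m_1$, $m_2$ and the hypothesis (a) or (b) intact. So we may assume that the minimum is interior and $d\ge k$.

At the minimum, let $s$ and $p$ be as in Lemma B.3 for $U_2$. Direct differentiation gives

$$\frac{\Psi''}{\Psi'}=\frac{m_1-m_2-(c-1)s}{2sG_{m_2}'(s)}\quad\text{at }y=G_{m_2}(s).$$

The operator $L$ commutes with scaling of $\beta$, and $L\Psi(U_2)=\Psi'LU_2+\Psi''(\partial_1U_2)^2$. Using (B.1), $\partial_1H=0$ and $\nu_1-\nu_2=m_1-m_2$, we find

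$$\frac{2LH}{\Psi'\,\partial_1U_2}=-(c'-c)\beta_1-\{(c-1)(\beta_1-sp)-(m_1-m_2)(1-p)\}.$$

The expression in braces is nonnegative. If $m_1\le m_2$, this follows from $c\ge1$ and Lemma B.3. If $m_1>m_2$, we are in case (a), so $c-1\ge(m_1-m_2)/m_2$ and part (iii) of the lemma applies. Hence $LH<0$, which is impossible at an interior minimum. □

*Proof of Theorem 4.2.* Let $s(x)=G_{m_2}^{-1}\{P(\ell_{k(2)}\le x)\}$. The eigenvalues have continuous distributions, so $Q=s(\ell_{k(2)})\sim\chi^2_{m_2}$. By independence and Theorem 3.3,

$$P(\ell_{k(1)}\le c\,\ell_{k(2)})\ge E\,G_{m_1}(cQ),$$

which gives (4.2).

For sharpness, take rank $k$ and $\lambda_k=1$, and let $\lambda_1,\dots,\lambda_{k-1}\to\infty$. By Lemma B.1, $\ell_{k(i)}$ converges in law to $\chi^2_{m_i}$.

Finally, take $\Sigma_i=I$ and let $d\to\infty$. Then $X_i^TX_i/d\to I$ in probability, so $\ell_{k(1)}/\ell_{k(2)}\to1$. This proves the claim for $c<1$. □
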